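\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}_G}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{One Dense Output: Learning the Causes of Actions with Flow Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
World action models generate actions with flows, and recent work proposes to find the latent causes of those actions by making the Jacobian of the action head sparse. Its guarantees assume that the learner shares the demonstrator's noise. We remove this assumption and determine what sparse flows identify from the law of the demonstrations. We consider $C^1$ encoders and heads, and demonstrators whose actions are bounded $C^1$ functions of their latent parents, modulated by a shared hidden variable and perturbed by independent Gaussian noise. For a generic such demonstrator, an invertible head that generates the actions alone must make one action depend on as many latent variables as all true actions together. If the encoder has bounded distortion, this remains so under a small total variation error, whatever the capacity of the head. For some demonstrators, the error of every such learner without a dense action is arbitrarily close to one. Conversely, for every demonstrator in the class, one dense output suffices for an exact fit, and a predicted variable can take that role in place of an action. Generically, therefore, the sparsest flow that generates actions jointly with a prediction recovers the true causal graph, whereas the sparsest action-only flow fills in one row of it. In both cases we describe all optimal encoders, which gives a necessary and sufficient graphical condition for identifying the individual latent causes.
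\end{abstract}

\section{Introduction}

A robot that carries a tray with two arms can pass a chair on either side. Where each arm goes depends on the position of its own handle, and on a choice of side that the arms share and that no camera records. To imitate behavior with such hidden choices, world action models (WAMs) use flows, which turn Gaussian noise into a sample through an invertible map \citep{lipman,liu}. A flow may generate the action alone, or generate it together with a prediction of the future. In either case, one would hope that making the flow sparse leads each arm to read only its own handle.

\citet{cheng} turn this hope into an identifiability theory. Under nondegeneracy conditions, they show that a fitted action mechanism with no more edges than the true one has the true graph, and that it isolates the action-relevant latent variables as a block. Their proofs assume a \emph{pathwise coupling}: the learner receives the demonstrator's noise and returns the same action. One of their conditions also involves the learned encoder. Demonstrations, however, reveal only the law of the action given the observation, and a flow draws its own noise. The theory does not say whether any flow that fits this law is as sparse as the demonstrator. It also leaves open when individual latent variables are identified.

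Sparsity has been used to identify latent variables in nonlinear ICA and dictionary learning \citep{zheng22,matthes,zheng26b}, in dynamical systems \citep{lachapelle}, and in multi-task learning \citep{zheng26a,park}. These results compare the true model with a competitor that is at least as sparse. They do not ask whether a given kind of sampler contains such a competitor. On the generative side, the Knothe--Rosenblatt map represents any regular conditional law, but each output can inherit the parents of all earlier outputs; \citet{spantini} bound the sparsity of such triangular maps. Causal normalizing flows respect a given graph when there is no hidden confounding \citep{javaloy}, and extensions to confounded data add latent inputs \citep{almodovar}. Extra dimensions are also known to relieve topological restrictions on flows \citep{dupont,zeng}. The difficulty here is of another kind. Each conditional law is easy to generate, but the maps for different states have to fit together. We therefore ask:
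\begin{center}
\emph{How sparse can a flow be if it must reproduce the demonstrations, and what does the sparsest one identify?}
\end{center}

We answer both parts for demonstrators with a bounded mechanism, a shared hidden variable, and independent Gaussian action noise (Sec.~\ref{sec:setup}). Suppose that $k$ latent variables cause the actions. For a generic demonstrator, every action-only flow that fits the law has an action with at least $k$ parents, even if each true action has just one. With encoders of bounded distortion, this cannot be escaped by approximation in total variation (Thm.~\ref{thm:lower}), and the error of trying can be arbitrarily close to one (Thm.~\ref{thm:gap}). Conversely, for every demonstrator in the class, all the spurious dependence can be moved into one output of our choice (Thm.~\ref{thm:upper}). If the flow also generates a prediction, the predicted variables can absorb it, and every action keeps its true parents. Prediction thus has a structural role in a WAM: it can supply the dense output that a sparse flow needs. Together, these results classify the sparsest fits of a generic demonstrator (Thm.~\ref{thm:ident}), with no coupling and no condition on the encoder beyond regularity.

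The lower bounds rest on a determinantal constraint on the \emph{reciprocal} of the density of a sparse flow. We combine it with a dimension count in the tradition of Hilbert's thirteenth problem and of multijet transversality \citep{gg}. The upper bound compresses the hidden variable into one scalar, exactly and differentiably. Related reductions are known for finite alphabets \citep{rosset} and up to Wasserstein error \citep{chen}. Once the graph is known, identifying variables by intersecting parent sets is an established idea \citep{zheng22,lachapelle,yao,zheng26b}, which we reuse.

\section{Problem setup}\label{sec:setup}

\paragraph{Data.} We study one time step and omit its index. The action $a\in\R^m$ may be a whole chunk. The observation is $o=f(s)$, where $f$ is a $C^1$ diffeomorphism onto its image and the law $\mu$ of the latent state $s\in\R^n$ has a positive density. The coordinates of $s$ may be dependent.

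\paragraph{Demonstration process.} Action $i$ has a parent set $I_i\subseteq[n]$, and
\begin{equation}\label{eq:model}
a_i=\pi_i(s_{I_i},\eta)+\xi_i,\qquad i\in[m].
\end{equation}
The shared hidden variable $\eta\in\R^r$, with $r\ge1$, and the noise $\xi\in\R^m$ are standard Gaussian, and $s,\eta,\xi$ are independent. Other noise levels reduce to this case by rescaling the actions. Write $\gamma$ for the standard Gaussian density in any dimension and $\Phi$ for its distribution function on $\R$. Then
\[
p(a\mid s)=\E_\eta\prod_{i}\gamma\big(a_i-\pi_i(s_{I_i},\eta)\big).
\]
The true graph is $G=(I_1,\dots,I_m)$. We set
\[
A=\bigcup_iI_i,\qquad k=|A|\ge1,\qquad d=\max_i|I_i|,\qquad |G|=\sum_i|I_i|.
\]
The variables $s_A$ are action-relevant, and the others are nuisance variables.

\paragraph{Generic mechanisms.} Let $C^1_b$ be the Banach space of bounded functions with bounded continuous gradient. Let $\X$ be the Banach space of mechanisms $\pi$ for which each $\eta\mapsto\pi_i(\cdot,\eta)$ is a bounded continuous map into $C^1_b(\R^{I_i})$, with the supremum norm. \emph{Generic} means that $\pi$ lies in a certain dense $G_\delta$ subset of $\X$. This subset, described in Lemma~\ref{lem:generic}, does not depend on $f$, on $\mu$, or on the learner.

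\paragraph{Estimated process.} A learner consists of an encoder and a head. The encoder returns $\hat s=\phi(s)$, where $\phi=\hat f^{-1}\circ f$ is any $C^1$ diffeomorphism of $\R^n$. We write $\psi=\phi^{-1}$. The encoder has \emph{distortion at most $\Lambda$} if $\phi$ and $\psi$ are both $\Lambda$-Lipschitz. The head is a $C^1$ function of $\hat s$ and of fresh standard Gaussian noise $\epsilon$, and is of one of two types.
\begin{itemize}
\item An \emph{action-only} head is a map $\hat\pi(\hat s,\epsilon)$ that is a diffeomorphism of $\R^m$ in $\epsilon$ for every $\hat s$.
\item A \emph{joint} head generates the action together with a prediction target $y\in\R^{d_y}$, $d_y\ge1$. It is a diffeomorphism of $\R^{m+d_y}$ in $\epsilon$ for every $\hat s$, and $\hat\pi$ denotes its $m$ action outputs.
\end{itemize}
For joint heads, we assume that the law of $y$ given $(s,a)$ is that of $Y(s,a,\xi')$, where $\xi'\in\R^{d_y}$ is standard Gaussian and $Y$ is $C^1$ and a diffeomorphism in $\xi'$. Examples are a $C^1$ forecast with additive Gaussian noise, and a dummy variable $y=\xi'$. Heads obtained by integrating an ODE with a $C^1$, globally Lipschitz velocity are included. We place no bound on the capacity of a head.

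\paragraph{Mechanism supports.} The learned graph is $\hat G=(\hat I_1,\dots,\hat I_m)$, where $\hat I_i=\{j:\partial\hat\pi_i/\partial\hat s_j\not\equiv0\}$. Its size $|\hat G|$ is the Jacobian support penalized by \citet{cheng}; dependencies of the prediction are not counted. A learner \emph{covers} a graph $H=(H_1,\dots,H_m)$ if some permutation $\rho$ of $[n]$ satisfies $\rho(H_i)\subseteq\hat I_i$ for all $i$. Let $G^{(i)}$ be $G$ with row $i$ \emph{filled in}, that is, with $I_i$ replaced by $A$.

\paragraph{Identification goal.} The error $\Delta$ of a learner is the total variation distance between the true and generated laws of $(o,a)$, or of $(o,a,y)$ for a joint head. A learner is \emph{exact} if $\Delta=0$. It is \emph{sparsest} if it is exact and minimizes $|\hat G|$ among exact learners of its type. We want to know the graphs and encoders of the sparsest learners.

\section{Theory}

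We first show what an action-only flow cannot do, then construct flows that meet this limit, and finally classify the sparsest learners. Complete proofs are in Appendix~\ref{app}.

\subsection{One dense output is necessary}

\begin{theorem}\label{thm:lower}
For generic $\pi\in\X$, the following hold.
\begin{enumerate}
\item[(a)] Every exact learner covers $G$. Every exact action-only learner covers $G^{(i)}$ for some $i$.
\item[(b)] For each $\Lambda\ge1$ there is $\delta>0$ such that the conclusions of (a) hold for all learners with distortion at most $\Lambda$ and error $\Delta<\delta$.
\item[(c)] For an exact action-only learner, at every $(\hat s,\epsilon)$ in a dense open set, some row of $\partial\hat\pi/\partial\hat s$ has at least $k$ nonzero entries.
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.} The density $\hat p$ of an action-only head satisfies
\begin{equation}\label{eq:det}
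\frac{1}{\hat p\big(\hat\pi(\hat s,\epsilon)\mid\hat s\big)}
=\frac{\big|\det\big(\nabla_\epsilon\hat\pi_1(\hat s,\epsilon),\dots,\nabla_\epsilon\hat\pi_m(\hat s,\epsilon)\big)\big|}{\gamma(\epsilon)}.
\end{equation}
Fix $\epsilon$ and let $\hat s$ run over an $N\times\dots\times N$ grid in $k$ coordinates. If each action ignores one of these coordinates, the $N^k$ values on the right are determined by $O(N^{k-1})$ numbers. The encoder can place the grid points anywhere, which adds $kN^k$ unknowns. But $k+1$ noise values give $(k+1)N^k$ equations, and for large $N$ a generic density cannot satisfy them. The constraint survives taking closures, which gives (b) even when the derivatives of the heads diverge.

\paragraph{Implication.} If $d<k$, no exact action-only learner of a generic demonstrator satisfies $|\hat G|\le|G|$, which is the sparsity hypothesis of \citet{cheng}. By (c), letting the active parents vary with the state or the noise does not remove the dense action. Theorem~\ref{thm:lower} does not quantify $\delta$. The next result shows that the loss can be almost total.

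\begin{theorem}\label{thm:gap}
Fix $G$, $\mu$, $\Lambda\ge1$ and $\alpha>0$. There is a nonempty open set of mechanisms in $\X$ for which every action-only learner with distortion at most $\Lambda$ and $\max_i|\hat I_i|<k$ has error $\Delta\ge1-\alpha$.
\end{theorem}

\paragraph{Proof sketch.} Shared parity bits let the demonstrator prescribe the entropy of its action separately on each small cell of the state space, although each action reads only its own parents. We choose entropies so far apart that the constraint from \eqref{eq:det} fails on every grid with points in distinct cells. A learner with non-negligible overlap with the truth would have to satisfy it on such a grid.

\subsection{One dense output is sufficient}

The following result needs no genericity.

\begin{theorem}\label{thm:upper}
Let $\pi\in\X$.
\begin{enumerate}
\item[(a)] There are positive conditional densities $q_i$, of class $C^1$ in all arguments, such that
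\begin{equation}\label{eq:scalar}
p(a\mid s)=\int_\R\prod_{i=1}^mq_i(a_i\mid s_{I_i},\zeta)\,\gamma(\zeta)\,d\zeta\qquad\text{for all }a,s.
\end{equation}
\item[(b)] There is an exact joint learner with $\phi=\mathrm{id}$ and $\hat I_i\subseteq I_i$ for all $i$.
\item[(c)] For each $i^*\in[m]$, there is an exact action-only learner with $\phi=\mathrm{id}$, $\hat I_{i^*}\subseteq A$, and $\hat I_i\subseteq I_i$ for all $i\ne i^*$.
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.} We first write $p$ exactly as a countable mixture of products of one-action kernels. Each product is then written as the average of a smooth loop of products, with all loops based at the same kernel. Concatenating the loops gives \eqref{eq:scalar}. Given $\zeta$, each action is sampled by its own quantile function. To keep the map invertible, one further output must retain the information in $\zeta$ that the actions do not reveal. That output uses the conditional quantile of $\zeta$ as its noise, and so it reads all of $s_A$.

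\paragraph{Discussion on assumptions.} The construction uses the boundedness of $\pi$ and the independent noise $\xi$. It does not depend on the dimension of $\eta$. In the language of \citet{bell}, \eqref{eq:scalar} is a local hidden variable model with one scalar hidden variable. Compressing $\eta$ measurably would be trivial. What matters here is that the compression is differentiable and can be made part of an invertible map.

\paragraph{Implication.} For generic $\pi$, Theorems~\ref{thm:lower} and~\ref{thm:upper} determine exactly which graphs can contain the support of an exact action-only flow: those that contain a relabeled $G^{(i)}$. For joint flows, containing a relabeled $G$ is necessary and sufficient.

\subsection{Identifiability under support sparsity}

Call a graph $H$ \emph{optimal} for joint learners if $H=G$, and for action-only learners if $H=G^{(i)}$ for some $i$ with $|I_i|=d$. For $j\in A$, let
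\[
K_j(H)=\bigcap_{i:\,j\in H_i}H_i .
\]

\begin{theorem}\label{thm:ident}
Let $\pi\in\X$ be generic, and fix the type of learner.
\begin{enumerate}
\item[(a)] Sparsest learners exist. They have $|G|$ edges in the joint case and $|G|+k-d$ edges in the action-only case. Up to a permutation of the latent coordinates, their graphs are exactly the optimal graphs.
\item[(b)] Let $H$ be optimal. A $C^1$ diffeomorphism $\phi$ is the encoder of an exact learner with graph $H$ if and only if $\phi_j$ depends only on $s_{K_j(H)}$ for every $j\in A$. In that case $\hat s_A$ is an invertible function of $s_A$ alone.
\item[(c)] Every sparsest learner recovers the variables $s_j$, $j\in A$, up to a permutation and coordinate-wise bijections if and only if $K_j(H)=\{j\}$ for all $j\in A$ and all optimal $H$.
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.} Part (a) compares the two bounds above. Generically, the marginal law of $a_i$ determines $s_{I_i}$. Hence $\phi$ and its inverse preserve each block $H_i$, and so they preserve intersections of blocks. Conversely, any encoder that preserves the blocks can be composed with the head of Theorem~\ref{thm:upper}.

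\paragraph{Implication.} For generic demonstrators of the form \eqref{eq:model}, both types of flow separate the causes of the action from the nuisance variables. The joint flow also recovers the graph, so the conclusions of \citet{cheng} hold for it from the observed law alone. The action-only flow loses one parent set when $d<k$, and may lose individual latent variables with it.

\section{Estimation}

\paragraph{Penalized objective.} The sparsest learners are also the minimizers of a penalized objective with a fixed positive weight.

\begin{corollary}\label{cor}
Let $\pi$ be generic, let $\Lambda$ and $\delta$ be as in Theorem~\ref{thm:lower}(b), and let $0<\lambda<\delta/(mn)$. Among learners of one type with distortion at most $\Lambda$, the minimum of $\Delta+\lambda|\hat G|$ is attained. The minimizers are exactly the sparsest learners with distortion at most $\Lambda$.
\end{corollary}

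\paragraph{Flow matching.} The results so far concern the map from noise to action. One could instead penalize the velocity network. Standard action-only flow matching draws $\epsilon$ independently of $(s,a)$ and regresses on
\[
v(x,\tau\mid s)=\E\big[a-\epsilon\ \big|\ (1-\tau)\epsilon+\tau a=x,\ s\big].
\]
A penalty on this network cannot reveal the graph.

\begin{proposition}\label{prop:velocity}
Let $\pi$ be generic, let $\phi$ be any encoder, and let $\hat v(x,\tau\mid\phi(s))=v(x,\tau\mid s)$. Then every coordinate of $\hat v$ depends on at least $k$ latent coordinates. The resulting minimum of $mk$ edges is attained by every encoder for which $\hat s_A$ is a function of $s_A$.
\end{proposition}

\section{Examples}

\paragraph{Two arms and one hidden choice.} The obstruction can be checked by hand in a simple unbounded model. Let $a_i=c\,s_i+\xi_i$ for $i=1,2$, with a fair sign $c$. Then
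\[
p(a\mid s)=\gamma(a)\,e^{-|s|^2/2}\cosh(s_1a_1+s_2a_2).
\]
Suppose an exact action-only head had the form $(\hat\pi_1(s_1,\epsilon),\hat\pi_2(s_2,\epsilon))$. Fix $\epsilon$ and put $u_i(s_i)=s_i\hat\pi_i(s_i,\epsilon)$. The determinant in \eqref{eq:det} has constant sign, so the matrix $1/\cosh(u_1(s_1)+u_2(s_2))$, indexed by $s_1$ and $s_2$, has rank at most two. Up to scaling rows and columns, it is the Cauchy matrix $1/(e^{2u_1}+e^{-2u_2})$. It therefore has a nonzero $3\times3$ minor as soon as $u_1$ and $u_2$ each take three values. The marginal laws give $0=u_i(0)<|u_i(1)|<10<|u_i(10)|$ for both $i$ with probability above $0.9$ over $\epsilon$. This is a contradiction.

\paragraph{One parent per action.} Let $I_i=\{i\}$ and let $\pi$ be generic. The triangular construction guarantees a head with at most $m(m+1)/2$ edges. The sparsest action-only flow has $2m-1$ edges, and the sparsest joint flow has $m$.

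\paragraph{Overlapping parents.} Let $G=(\{1,2\},\{2,3\},\{1,3\})$ and let $\pi$ be generic. The sparsest joint flow has six edges and identifies all three variables. The sparsest action-only flow has seven. If it fills in the third row, it identifies $s_2$ but may mix $s_2$ into both other coordinates.

\section{Conclusion}

For generic demonstrators of the form \eqref{eq:model}, a flow needs one dense output, and one is enough. Where that output sits determines what sparsity identifies: an action-only flow gives up a parent set, while a flow that also predicts need give up none. These are population results for a penalty on latent coordinates. We do not analyze finite samples or the token-level surrogate used by \citet{cheng}, and our construction is not a training algorithm. The approximate bounds require bounded distortion and concern total variation, hence also likelihood, but not Wasserstein distance. Demonstrators without independent action noise remain open.

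\appendix
\section{Proofs}\label{app}

\paragraph{Notation.} For $B\subseteq[m]$, let $I_B=\bigcup_{i\in B}I_i$, and let $p_B(a_B\mid s_{I_B})$ be the marginal density of $a_B$. We write $p_i$ for $p_{\{i\}}$, and $\hat p(\cdot\mid\hat s)$ for the density of the generated action. Throughout,
\[
N=(k+1)(m^2+m)+1,\qquad \Gamma=[N]^k .
\]
For $J=\{j_1,\dots,j_k\}\subseteq[n]$, a \emph{$J$-grid} is a family $(\hat s(z))_{z\in\Gamma}$ in $\R^n$ in which coordinate $j_b$ depends only on $z_b$, and the coordinates outside $J$ are constant. Given $\sigma:[m]\to[k]$, a family $(u_i(z))_{i\in[m],z\in\Gamma}$ of scalars or vectors is \emph{$\sigma$-adapted} if $u_i(z)$ does not depend on $z_{\sigma(i)}$.

We use three standard facts about semialgebraic sets \citep[Ch.~2]{bcr}. Images under semialgebraic maps and closures are semialgebraic and have no larger dimension. A set of dimension $D$ is a finite union of smooth images of open cubes of dimension at most $D$. A set of less than full dimension lies in the zero set of a nonzero polynomial.

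\subsection{The determinant constraint}

Let $W\subseteq\R^\Gamma$ be the closure of the set of all arrays
\[
\big(|\det(R_1(z),\dots,R_m(z))|\big)_{z\in\Gamma},
\]
where $\sigma$ is arbitrary and $(R_i(z))$ is a $\sigma$-adapted family of vectors in $\R^m$. Such a family has $m^2N^{k-1}$ free entries. Hence $W$ is a closed semialgebraic set, invariant under positive scaling, with
\begin{equation}\label{eq:dimW}
\dim W\le m^2N^{k-1}<N^k .
\end{equation}

\begin{lemma}\label{lem:det}
Let $\hat\pi$ be an action-only head, and let $U\subseteq\R^n$ and $V\subseteq\R^m$ be open boxes, possibly the whole spaces. Suppose that on $U\times V$ each $\hat\pi_i$ does not depend on $\hat s_{j_{\sigma(i)}}$. For every $J$-grid in $U$ and every $\epsilon\in V$, the actions $a(z)=\hat\pi(\hat s(z),\epsilon)$ are $\sigma$-adapted, and $\big(1/\hat p(a(z)\mid\hat s(z))\big)_z\in W$.
\end{lemma}

\begin{proof}
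The function $\hat\pi_i(\hat s(z),\cdot)$ on $V$ does not depend on $z_{\sigma(i)}$. Neither do its value and its gradient at $\epsilon$. Apply the change of variables formula \eqref{eq:det}, in which $\gamma(\epsilon)$ does not depend on $z$.
\end{proof}

\subsection{Generic mechanisms}

\begin{lemma}\label{lem:avoid}
Let $B\subseteq[m]$ be nonempty, and let $\Theta\subseteq\R^D$ be open with $D<M$. For $\nu\in[M]$, let $(a^\nu,s^\nu,y^\nu):\Theta\to\R^B\times\R^{I_B}\times\R$ be $C^1$, with the $M$ pairs $(a^\nu(\theta),s^\nu(\theta))$ distinct for each $\theta$. Then, for $\pi$ in a dense $G_\delta$ subset of $\X$, no $\theta\in\Theta$ satisfies
\begin{equation}\label{eq:system}
p_B\big(a^\nu(\theta)\mid s^\nu(\theta)\big)=y^\nu(\theta)\qquad\text{for all }\nu\in[M].
\end{equation}
\end{lemma}

\noindent\textit{Proof.}

\step{Step 1 (rich mechanisms are dense).} View $\pi$ as a map from $\R^r$ to $\mathcal Y=\prod_iC^1_b(\R^{I_i})$. Fix $g_1,g_2,\ldots\in\mathcal Y$ whose restrictions to any finite sets $S_i\subseteq\R^{I_i}$ are dense in $\prod_i\R^{S_i}$. A dense sequence in the separable subspace of compactly supported functions will do. Call $\pi$ \emph{rich} if, for some $g_0\in\mathcal Y$ and numbers $t_j>0$, its range contains all the segments $g_0+[0,t_j]g_j$.

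Every $\pi$ can be approximated by rich mechanisms. By continuity at $\eta=0$, an arbitrarily small change makes $\pi$ constant on a small ball around $0$. Then add $\sum_jt_j\chi_j(\eta)g_j$. Here the $\chi_j$ are continuous bump functions with range $[0,1]$ and disjoint supports in that ball, and $\sum_jt_j\|g_j\|$ is as small as we like.

\step{Step 2 (linear independence).} Fix $\theta$, and let $S_i=\{s^\nu_{I_i}:\nu\in[M]\}$. For $u=(u_{i,x})_{i\in B,\,x\in S_i}$, put
\[
F_\nu(u)=\prod_{i\in B}\gamma\big(a^\nu_i-u_{i,s^\nu_{I_i}}\big).
\]
The $\log F_\nu$ are quadratic polynomials whose pairwise differences are nonconstant. Indeed, the quadratic parts differ if $s^\nu\ne s^{\nu'}$, and otherwise the linear parts differ. The differences remain nonconstant on a generic line. Along that line, one term of any nontrivial linear combination of the $F_\nu$ eventually dominates. So the $F_\nu$ are linearly independent.

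\step{Step 3 (surjectivity at rich mechanisms).} The left side of \eqref{eq:system} is $\E_\eta F_\nu(u(\eta))$, where $u_{i,x}(\eta)=\pi_i(x,\eta)$. Let $\pi$ be rich, and suppose that $c\in\R^M$ annihilates the range of the derivative of this vector with respect to $\pi$. Perturb $\pi_i$ by $\chi(\eta)g(x)$, where $\chi$ is any bounded continuous function and $g$ is one at one point of $S_i$ and zero at the others. This shows that $\nabla(c\cdot F)(u(\eta))=0$ for every $\eta$.

By richness, the analytic map $\nabla(c\cdot F)$ vanishes on segments issuing from one point in a dense set of directions. It therefore vanishes on the corresponding lines, and hence everywhere. So $c\cdot F$ is constant, and the constant is zero because $F(u)\to0$ as all entries of $u$ tend to infinity. Step~2 gives $c=0$. Thus the derivative is onto $\R^M$ for every $\theta$.

\step{Step 4 (avoidance).} Let $K\subseteq\Theta$ be compact. The set of $\pi$ for which \eqref{eq:system} has no solution in $K$ is open, since $p_B$ is uniformly Lipschitz in $\pi$. We show that it is dense. Let $\pi_0$ be rich. By Step~3 and compactness, there is a finite-dimensional subspace $\mathcal V\subseteq\X$ such that the $C^1$ map
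\[
(v,\theta)\longmapsto\big(p_B^{\pi_0+v}(a^\nu(\theta)\mid s^\nu(\theta))-y^\nu(\theta)\big)_\nu
\]
is a submersion on a neighborhood of $\{0\}\times K$ in $\mathcal V\times\Theta$. Its zero set there is a $C^1$ manifold of dimension $\dim\mathcal V+D-M<\dim\mathcal V$, so its projection to $\mathcal V$ is Lebesgue null. Hence there are arbitrarily small $v$ for which $\pi_0+v$ has no solution in $K$. Exhaust $\Theta$ by compact sets and apply Baire's theorem. \hfill$\square$

\begin{lemma}\label{lem:generic}
The following hold for all $\pi$ in a dense $G_\delta$ subset of $\X$.
\begin{enumerate}
\item[(G1)] For each $i$, the map $s_{I_i}\mapsto p_i(\cdot\mid s_{I_i})$ is injective.
\item[(G2)] There do not exist distinct states $s(z)\in\R^A$, $z\in\Gamma$, a map $\sigma$, and $\sigma$-adapted action families $a^1,\dots,a^{k+1}$ such that $a^1(z),\dots,a^{k+1}(z)$ are distinct for each $z$ and $\big(1/p(a^l(z)\mid s(z))\big)_z\in W$ for each $l$.
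\item[(G3)] Let $\tilde p$ be the density for the mechanism $\pi/\sqrt2$. If $s_A\ne s'_A$, then $\tilde p(\cdot\mid s)/\tilde p(\cdot\mid s')$ is not constant on any coordinate axis.
\end{enumerate}
\end{lemma}

\begin{proof}
Each item is a finite number of applications of Lemma~\ref{lem:avoid}.

For (G1), take $B=\{i\}$ and fix $L=2|I_i|+1$ distinct action values. A failure gives two distinct states at which the densities agree at these values. This is a system of $2L$ equations, whose unknowns are the two states and the $L$ common values. There are $2|I_i|+L<2L$ unknowns.

For (G2), fix $\sigma$ and, for each $l$, one of the finitely many smooth pieces covering $W\cap(0,\infty)^\Gamma$. There are $(k+1)N^k$ equations, at distinct action--state pairs. The unknowns are the states, the adapted actions, and the points of $W$. By \eqref{eq:dimW} and the choice of $N$, their number is at most
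\[
kN^k+(k+1)mN^{k-1}+(k+1)m^2N^{k-1}<(k+1)N^k .
\]

For (G3), fix $L=2k+2$ points on the axis. A failure gives $2L$ equations in two states, $L$ density values, and one ratio. There are $2k+L+1<2L$ unknowns. Finally, $\pi\mapsto\pi/\sqrt2$ is a homeomorphism of $\X$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\step{Step 1 (a common setting for (a) and (b)).} We reduce both parts to the following situation. The map $\psi:\R^n\to\R^n$ is continuous, and has an invertible derivative $P$ at some point $\hat s^0$. A sequence of heads of one type, all with graph $\hat G$, satisfies
\begin{equation}\label{eq:limit}
\TV\big(\hat p_t(\cdot\mid\hat s),\,p(\cdot\mid\psi(\hat s))\big)\longrightarrow0\qquad\text{for almost every }\hat s .
\end{equation}
For (a), take a constant sequence.

If (b) fails, there are learners with distortion at most $\Lambda$ and $\Delta_t\to0$ that violate the conclusion. We may assume that they share a type and a graph, and, after translating $\hat s$, that $\psi_t(0)=0$. By the Arzel\`a--Ascoli theorem, a subsequence of $\psi_t$ converges locally uniformly to a bi-Lipschitz map $\psi$. By Rademacher's theorem, $\psi$ has an invertible derivative almost everywhere. On bounded sets, Lebesgue measure is absolutely continuous with respect to $\mu$, and $\psi_t$ changes volumes by a factor of at most $\Lambda^n$. Hence $\TV(\hat p_t(\cdot\mid\hat s),p(\cdot\mid\psi_t(\hat s)))\to0$ in Lebesgue measure on bounded sets, and almost everywhere along a subsequence. Since $p(\cdot\mid s)$ is continuous in $s$ in total variation, \eqref{eq:limit} follows.

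\step{Step 2 (the true graph is covered).} The $i$th marginal of $\hat p_t(\cdot\mid\hat s)$ depends only on $\hat s_{\hat I_i}$. By \eqref{eq:limit} and Fubini's theorem, $p_i(\cdot\mid\psi_{I_i}(\hat s))=p_i(\cdot\mid\psi_{I_i}(\hat s'))$ for almost every pair $\hat s,\hat s'$ that agree on $\hat I_i$. By (G1) and continuity,
\begin{equation}\label{eq:block}
\psi_{I_i}(\hat s)\ \text{depends only on}\ \hat s_{\hat I_i}.
\end{equation}
Choose $J\subseteq[n]$ with $|J|=k$ such that the submatrix $P_{A,J}$ is invertible. A nonzero term of its determinant gives a bijection $\rho:A\to J$ with $P_{j,\rho(j)}\ne0$ for all $j\in A$. By \eqref{eq:block}, $\rho(I_i)\subseteq\hat I_i$ for all $i$. Extending $\rho$ to $[n]$ shows that $G$ is covered. For action-only heads, it remains to show that $J\subseteq\hat I_i$ for some $i$.

\step{Step 3 (a grid).} Suppose not, and choose $\sigma$ with $j_{\sigma(i)}\notin\hat I_i$ for all $i$. Since $P_{A,J}$ is invertible, a sufficiently small equally spaced $J$-grid at $\hat s^0$ has distinct images $s(z)=\psi_A(\hat s(z))$. Small translations preserve this property, and almost every translation makes \eqref{eq:limit} hold at all grid points. Fix such a grid.

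\step{Step 4 (passing to the limit).} Draw independent noises $\epsilon^1,\dots,\epsilon^{k+1}$, and let $a^l_t(z)$ be the output of the $t$th head at $(\hat s(z),\epsilon^l)$. By Lemma~\ref{lem:det}, each $a^l_t$ is $\sigma$-adapted, and $\big(1/\hat p_t(a^l_t(z)\mid\hat s(z))\big)_z\in W$.

By \eqref{eq:limit}, the finite family $(a^l_t(z))_{l,z}$ is tight. Along a subsequence it converges in law to a family $(a^l(z))_{l,z}$. For fixed $z$, the limits $a^1(z),\dots,a^{k+1}(z)$ are independent with density $p(\cdot\mid s(z))$, so they are almost surely distinct. Moreover,
\[
\E\left|\frac{p(a^l_t(z)\mid s(z))}{\hat p_t(a^l_t(z)\mid\hat s(z))}-1\right|
=\big\|p(\cdot\mid s(z))-\hat p_t(\cdot\mid\hat s(z))\big\|_{L^1}\longrightarrow0 .
\]
Since $p$ is positive and continuous, the reciprocal densities converge in law, jointly with the actions, to $1/p(a^l(z)\mid s(z))$. Adaptedness and membership in $W$ are closed conditions, so they hold almost surely in the limit. This contradicts (G2) and proves (a) and (b).

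\step{Step 5 (part (c)).} The set in (c) is open by continuity. Suppose it misses a nonempty open set. In that set, choose a point where the Jacobian has the largest number of nonzero entries. The pattern of nonzero entries is then constant on a box $U\times V$ around this point, and each row has fewer than $k$ of them.

As in Steps~2 and~3, choose $J$ and a $J$-grid in $U$ with distinct images under $\psi_A$. Each $\hat\pi_i$ ignores a coordinate of $J$ on $U\times V$. By exactness, \eqref{eq:det} holds with $p(\cdot\mid\psi(\hat s))$ in place of $\hat p(\cdot\mid\hat s)$ almost everywhere, hence everywhere by continuity. Any $k+1$ distinct noise values in $V$ give distinct actions at each grid point. Lemma~\ref{lem:det} now contradicts (G2). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gap}}

We may assume $\alpha<1$. Let $\tau=\alpha/6$.

\step{Step 1 (prescribing the entropy).} For an integer $K$, partition $\R$ into intervals of length $1/K$ covering $[-K,K)$, and two half-lines. Products of these sets partition $\R^A$ into finitely many cells. Let $c(s)$ be the cell containing $s_A$. Give each cell a positive integer weight $w(c)$, to be chosen below, and put $L=\sum_cw(c)$.

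For each cell $c$, run $w(c)$ independent copies of the following experiment. Draw bits $b_1,\dots,b_m$ uniformly subject to even parity, and independent uniform bits $b'_1,\dots,b'_m$. Action $i$ reports $b_i$ if $s_{I_i}$ lies in the projection of $c$ to $\R^{I_i}$, and $b_i'$ otherwise. If $c=c(s)$, the $m$ reports are uniform subject to even parity. Otherwise, some action reports $b'_i$, because the $I_i$ cover $A$, and the reports are uniform on $\{0,1\}^m$.

Realize all the bits as a step function of $\eta_1$. Let $\pi^K_i(s_{I_i},\eta)$ be the integer whose $L$ binary digits are the reports of action $i$. Given $s$, the vector $\pi^K$ is uniform on a set $S_{c(s)}\subseteq\mathbb Z^m$ of size $2^{mL-w(c(s))}$. The resulting density is
\[
p^K(a\mid s)=2^{w(c(s))-mL}\sum_{v\in S_{c(s)}}\gamma(a-v).
\]
Choose $R$ with $\Pr(\|\xi\|_\infty>R)\le\tau$. Call $a$ \emph{typical} at $s$ if it is within sup-distance $R$ of $S_{c(s)}$. For typical $a$, the last sum lies in $[1/C_0,C_0]$, where $C_0$ depends only on $m$ and $R$. Put $C=C_0/\tau$.

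\step{Step 2 (choosing the weights).} By \eqref{eq:dimW}, a nonzero polynomial $Q$ vanishes on $W$. Number the cells $1,2,\ldots$, and give cell number $b$ the weight $M^b$, where $M>\deg Q$ is an integer. Let $c_z$, $z\in\Gamma$, be distinct cells. For different exponent vectors $e,e'$ of $Q$, the number $\sum_z(e_z-e'_z)w(c_z)$ is a nonzero multiple of $M$, by uniqueness of base-$M$ expansions. So on the box
\begin{equation}\label{eq:box}
\big\{y\in\R^\Gamma:\ 1/C\le2^{w(c_z)}y_z\le C\ \text{ for all }z\big\},
\end{equation}
one monomial of $Q$ exceeds all the others by a factor of at least $2^MC^{-2\deg Q}$. Fix $M$ so large, depending only on $Q$ and $C$, that $Q$ has no zero in any such box.

\step{Step 3 (the good event).} Consider an action-only learner with distortion at most $\Lambda$ and $\max_i|\hat I_i|<k$. Call $(s,\epsilon)$ \emph{good} if $a=\hat\pi(\phi(s),\epsilon)$ is typical at $s$ and
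\[
\tau\le\hat p(a\mid\phi(s))/p^K(a\mid s)\le1/\tau .
\]
The atypical actions and the two ways of violating this inequality each contribute at most $\tau$ to $\int\min(p^K,\hat p)\,da$. The error against $p^K$ therefore satisfies
\begin{equation}\label{eq:overlap}
1-\Delta\le3\tau+\Pr(\text{good}).
\end{equation}
For fixed $\epsilon$, let $E=\{\phi(s):(s,\epsilon)\text{ is good}\}$. For any $J$ of size $k$, the set $E$ contains no $J$-grid whose images under $\psi_A$ lie in distinct cells. Otherwise, by Lemma~\ref{lem:det}, the array $2^{-mL}/\hat p$ on that grid would lie both in $W$ and in a box \eqref{eq:box}.

\step{Step 4 (good events are rare).} We claim that for large $K$, all these learners have $\Pr(\text{good})\le\tau$. Suppose not. Along a sequence $K\to\infty$, there are then learners and noise values whose sets $E_K$ satisfy $\mu(\psi_K(E_K))>\tau$. Normalize $\psi_K(0)=0$. Since $\mu$ is tight and has a density, and the distortion is bounded, the Lebesgue measure of $E_K$ in some fixed ball is bounded below. Pass to a subsequence along which $\psi_K\to\psi$ locally uniformly and $\mathbf 1_{E_K}\to h\ne0$ weakly-$*$ in $L^\infty$.

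Choose a Lebesgue point $\hat s^0$ of $h$, with $h(\hat s^0)=2\theta>0$, at which $\psi$ has an invertible derivative $P$. Choose $J$ with $P_{A,J}$ invertible, and $\kappa>0$ with $kN^2\kappa<\theta^{N^k}$. Fix a small side length $\ell$ with two properties. First, the average of $h$ over the cube of side $\ell$ centered at $\hat s^0$ exceeds $\theta$. Second, for some $\kappa'>0$, any two points of the cube that differ only in coordinates in $J$ and are at least $\kappa\ell$ apart have $\psi_A$-images at least $\kappa'$ apart. The second property holds for all small $\ell$ by differentiability.

For large $K$, the set $E_K$ has density at least $\theta$ in the cube, and hence in some slice of it parallel to the coordinates $J$. Form a $J$-grid in that slice from $N$ independent uniform values on each axis. Applying Jensen's inequality once per axis shows that the grid lies in $E_K$ with probability at least $\theta^{N^k}$; this is the box argument of \citet{erdos}. The probability that two values on one axis are within $\kappa\ell$ is at most $kN^2\kappa$. So $E_K$ contains a grid whose points are at least $\kappa\ell$ apart. For large $K$, their images under $(\psi_K)_A$ stay in a fixed bounded set and are at least $\kappa'/2$ apart, so they lie in distinct cells. This contradicts Step~3.

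\step{Step 5 (smoothing).} Fix a large $K$. By \eqref{eq:overlap}, all the learners considered have error at least $1-4\tau$ against $p^K$. The mechanism $\pi^K$ is a finite combination of products of indicators of intervals. Replacing these by smooth cutoffs gives a mechanism in $\X$ that agrees with $\pi^K$ outside an event of probability at most $\tau$. On a small ball around it in $\X$, the law of $(s,a)$ moves by at most another $\tau$ in total variation. On this ball, the error is at least $1-6\tau=1-\alpha$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}

\step{Step 1 (a common reference density).} Let $|\pi_i|\le R$ for all $i$, and let $\beta$ be the density of $N(0,1/2)$. For scalars $a$ and $u$, we have $\gamma(a-u)/\beta(a)\ge e^{-u^2}/\sqrt2$. So for some $c>0$,
\[
g(a,u):=\gamma(a-u)-2c\beta(a)\ge0\qquad\text{whenever }|u|\le R .
\]
Take a smooth partition of unity $\chi_0,\chi_1,\ldots$ on $\R$ with compact supports, and put $m_\ell(u)=\int\chi_\ell(a)g(a,u)\,da$. Place the supports of $\chi_1,\chi_2,\ldots$ so far out that $m_\ell(u)\le c2^{-\ell-1}$ for $\ell\ge1$ and $|u|\le R$. Note that $\sum_\ell m_\ell(u)=1-2c$. Let $w_0=1-c$ and $w_\ell=c2^{-\ell}$ for $\ell\ge1$, so that $\sum_\ell w_\ell=1$. Define
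\[
f_\ell(a,u)=\frac{1}{w_\ell}\left(\frac{\chi_\ell(a)g(a,u)}{\beta(a)}+w_\ell-m_\ell(u)\right).
\]
On $\R\times[-R,R]$, each $f_\ell$ is smooth and bounded, has bounded derivatives, and has a positive infimum. Moreover,
\begin{equation}\label{eq:split}
\int f_\ell(a,u)\beta(a)\,da=1,\qquad \gamma(a-u)=\beta(a)\sum_\ell w_\ell f_\ell(a,u).
\end{equation}

\step{Step 2 (a countable mixture).} Fix $i$. Let $\mathcal A$ be the set of finite affine combinations of the functions $(a,x)\mapsto f_\ell(a,\pi_i(x,\eta))$, over all $\ell$ and $\eta$. Its elements belong to $C^1_b$ and integrate to one against $\beta$ for every $x$. It is separable in the supremum norm, because these functions depend continuously on $\eta$ in that norm. Let $\mathcal A^+$ consist of the elements with positive infimum, and let $(e_b)_{b\ge1}$ be dense in $\mathcal A^+$.

Every $h\in\mathcal A^+$ is a countable convex combination of the $e_b$. To see this, put $h_0=h$. For $t\ge1$, let $b_t$ be the least index with $\|h_{t-1}-e_{b_t}\|_\infty<2^{-t-1}\inf h$, and put $h_t=2h_{t-1}-e_{b_t}$. Inductively, $\|h_t-h\|_\infty<\frac12\inf h$, so $h_t\in\mathcal A^+$. Since $h=\sum_{t'\le t}2^{-t'}e_{b_{t'}}+2^{-t}h_t$, we obtain $h=\sum_t2^{-t}e_{b_t}$. The indices $b_t$ are Borel functions of $h$.

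Combining this with \eqref{eq:split}, and restoring the index $i$, gives
\[
\gamma\big(a-\pi_i(x,\eta)\big)=\beta(a)\sum_b\lambda_{i,b}(\eta)\,e_{i,b}(a,x),
\]
with measurable nonnegative weights that sum to one. Multiply over $i$ and integrate over $\eta$. By Tonelli's theorem, for all $a$ and $s$,
\begin{equation}\label{eq:countable}
p(a\mid s)=\sum_{\nu\ge1}\omega_\nu\prod_i\beta(a_i)\,e^\nu_i(a_i,s_{I_i}).
\end{equation}
Here the finitely or countably many weights $\omega_\nu>0$ sum to one, and each $e^\nu_i$ is one of the $e_{i,b}$.

\step{Step 3 (a loop with prescribed moments).} For each $\kappa>0$, there is a smooth path $\theta:[0,1]\to[0,1+\kappa]^m$, equal to zero near both endpoints, such that
\begin{equation}\label{eq:loop}
\int_0^1F(\theta(t))\,dt=F(1,\dots,1)
\end{equation}
for every function $F$ that is affine in each coordinate.

Indeed, multilinear interpolation gives $F(x)=\sum_v\lambda_v(x)F(v)$, where $v$ ranges over the vertices of the cube and the weights $\lambda_v(x)\ge0$ sum to one. The point $\mathbf 1=(1,\dots,1)$ is interior, so every $\lambda_v(\mathbf 1)$ is positive. Take a smooth loop in the cube, based at the origin, that rests briefly at each vertex and at both ends. Run it in total time $\tau<\min_v\lambda_v(\mathbf 1)$. Along it, the time integral of $\lambda_v$ is some $\tau_v\le\tau$, and $\sum_v\tau_v=\tau$. Now insert an extra pause of length $\lambda_v(\mathbf 1)-\tau_v$ at each vertex $v$. The total time becomes one, and the integral of each $\lambda_v$ becomes $\lambda_v(\mathbf 1)$. This proves \eqref{eq:loop}.

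\step{Step 4 (part (a)).} For each $\nu$, choose $\kappa$ with $(1+\kappa)\inf e^\nu_i>\kappa$ for all $i$, and let $\theta^\nu$ be the corresponding loop. Split $(0,1)$ from left to right into consecutive intervals of lengths $\omega_1,\omega_2,\ldots$. If $\Phi(\zeta)$ lies in the $\nu$th interval, at relative position $t\in[0,1]$, set
\[
q_i(a\mid x,\zeta)=\beta(a)\big[1+\theta^\nu_i(t)\big(e^\nu_i(a,x)-1\big)\big].
\]
This is a probability density in $a$, and it is positive by the choice of $\kappa$. It equals $\beta$ near every junction, and the junctions can accumulate only at $\zeta=+\infty$. So $q_i$ is $C^1$, and so is its distribution function $F_i$. By \eqref{eq:loop}, the $\nu$th interval contributes exactly the $\nu$th term of \eqref{eq:countable} to the integral in \eqref{eq:scalar}. This proves (a). Note also that $q_i=\beta$ for all sufficiently negative $\zeta$.

\step{Step 5 (part (b)).} Write the noise of the joint head as $(\epsilon_1,\dots,\epsilon_m,\zeta,\epsilon')$ with $\epsilon'\in\R^{d_y-1}$, and set
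\[
a_i=F_i^{-1}\big(\Phi(\epsilon_i)\mid s_{I_i},\zeta\big).
\]
This is $C^1$ by the implicit function theorem, and it depends on $s$ only through $s_{I_i}$. By \eqref{eq:scalar}, $a$ has density $p(\cdot\mid s)$. The conditional distribution function of $\zeta$ given $(a,s)$ is
\[
U(\zeta\mid a,s)=\frac1{p(a\mid s)}\int_{-\infty}^\zeta\prod_iq_i(a_i\mid s_{I_i},\zeta')\,\gamma(\zeta')\,d\zeta' .
\]
It is $C^1$ in all arguments, because $p$ is $C^1$ and positive and the $q_i$ equal $\beta$ near $-\infty$. It increases from $0$ to $1$ with positive derivative in $\zeta$. Hence $\xi'=(\Phi^{-1}(U),\epsilon')$ is standard Gaussian and independent of $(a,s)$. Output $y=Y(s,a,\xi')$. Then $(a,y)$ has the required conditional law. For each $s$, the head is a composition of three diffeomorphisms,
\[
(\epsilon_1,\dots,\epsilon_m,\zeta,\epsilon')\longmapsto(a,\zeta,\epsilon')\longmapsto(a,\xi')\longmapsto(a,y).
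\]

\step{Step 6 (part (c)).} Apply (b) to the $m-1$ actions other than $i^*$, with $y=a_{i^*}$ as the prediction target. For $Y$, take the quantile function of $a_{i^*}$ given $s$ and the other actions, evaluated at $\Phi(\xi')$. The conditional density is positive and its distribution function is $C^1$, so $Y$ is $C^1$ and a diffeomorphism in $\xi'$. The resulting head is a diffeomorphism of $\R^m$ in its noise, and it depends on $s$ only through $s_A$. If $m=1$, the map $Y$ itself is the head. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ident}}

\step{Step 1 (part (a)).} We have $|G^{(i)}|=|G|+k-|I_i|$. By Theorem~\ref{thm:lower}(a), every exact learner has at least the stated number of edges, with equality only if its graph is a relabeled optimal graph. By Theorem~\ref{thm:upper}, each optimal graph contains the graph of an exact learner. The two are then equal by the lower bound.

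\step{Step 2 (preserved blocks).} Say that a $C^1$ diffeomorphism of $\R^n$ \emph{preserves} $S\subseteq[n]$ if its outputs in $S$ depend only on its inputs in $S$. Its Jacobian is then block triangular, and so is the inverse Jacobian. Hence the inverse also preserves $S$, and the two induced maps of $\R^S$ are mutually inverse.

\step{Step 3 (part (b)).} Let an exact learner have the optimal graph $H$. By \eqref{eq:block}, $\psi_{I_i}$ depends only on $\hat s_{H_i}$, and $H_i\subseteq A$. Thus $\psi$ preserves $A$ and every $H_i$ that equals $I_i$. These cases include all rows of $H$. By Step~2, $\phi$ preserves the same sets. So $\hat s_A$ is an invertible function of $s_A$, and for $j\in A$ we have $\partial\phi_j/\partial s_l\equiv0$ whenever $l\notin K_j(H)$.

Conversely, suppose that $\phi_j$ depends only on $s_{K_j(H)}$ for each $j\in A$. Since $j\in H_i$ implies $K_j(H)\subseteq H_i$, the map $\phi$ preserves every $H_i$, and so does $\psi$. Take the head from Theorem~\ref{thm:upper} with graph $H$, and substitute $s=\psi(\hat s)$. This gives an exact learner with encoder $\phi$. Its graph is contained in $H$, and equals $H$ by (a).

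\step{Step 4 (part (c)).} If all the sets $K_j(H)$ are singletons, then (a), (b) and Step~2 show that, after a permutation, each $\hat s_j$ with $j\in A$ is a bijective function of $s_j$. Suppose instead that $l\in K_j(H)\setminus\{j\}$ for some optimal $H$. Let $\hat s_j=s_j+s_l$, and leave the other coordinates unchanged. By (b), this is the encoder of a sparsest learner, and it mixes two action-relevant variables. \hfill$\square$

\subsection{Proofs of Corollary~\ref{cor} and Proposition~\ref{prop:velocity}}

\noindent\textit{Proof of Corollary~\ref{cor}.} Let $e^*\le mn$ be the number of edges of a sparsest learner. The learner from Theorem~\ref{thm:upper} with an optimal graph has distortion one and objective value $\lambda e^*<\delta$. By Theorem~\ref{thm:lower}(b), a learner with distortion at most $\Lambda$ and fewer than $e^*$ edges has $\Delta\ge\delta$. Any other learner has objective value at least $\lambda e^*$, with equality exactly when $\Delta=0$ and $|\hat G|=e^*$. \hfill$\square$

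\medskip\noindent\textit{Proof of Proposition~\ref{prop:velocity}.} At $\tau=1/2$, let $x=(\epsilon+a)/2$, and let $p_{1/2}(\cdot\mid s)$ be its density. Differentiating the Gaussian convolution gives $\nabla\log p_{1/2}(x\mid s)=-2\E[\epsilon\mid x,s]$. Since $a-\epsilon=2x-2\epsilon$,
\[
v(x,\tfrac12\mid s)=2x+\nabla\log p_{1/2}(x\mid s).
\]
The vector $\sqrt2\,x$ has the density $\tilde p$ of (G3). If $v_i(\cdot,\frac12\mid s)=v_i(\cdot,\frac12\mid s')$, then $\tilde p(\cdot\mid s)/\tilde p(\cdot\mid s')$ is constant on the $i$th axis, so $s_A=s'_A$. Therefore, if $\hat v_i$ depends only on the latent coordinates $\hat s_S$, so does $\psi_A$. The Jacobian of $\psi_A$ has rank $k$, so $|S|\ge k$. Finally, if $\phi$ preserves $A$, then so does $\psi$, and $\hat v$ depends on $\hat s$ only through $\hat s_A$. \hfill$\square$

\end{document}
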